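# Online Model Selection without a Horizon: the Price in Rested Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cella, Gentile and Pontil cast online model selection as a rested bandit in which arm $i$ has expected loss $\alpha_i\tau^{-\rho}+\beta_i$ after $\tau$ pulls. Their regret compares the returned arm with the best arm trained for all $T$ rounds, and their policies take $T$ as input. We determine the cost of removing this input. For $\rho<1/2$, a known horizon allows regret $\tilde O(T^{-(1+\rho)/3})$, while an unknown horizon forces $\Omega(T^{-\rho})$, even with known curves. We then grant the policy $C$ pulls for each pull of the comparator. For $C=4-\varepsilon$ and sufficiently many arms, the optimal coefficient of $T^{-\rho}$ is $\exp(-\Theta(\varepsilon^{-3/2}))$. For each fixed number of arms $K$, we identify the exact threshold on $C$ above which this term disappears. As a consequence, recovering the known-horizon rate at all horizons between $N$ and $N^2$ costs a factor $4-\Theta(\min\{K,\log N\}^{-2/3})$ in budget.

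## 1 Introduction

In online model selection, a training budget is divided among candidate models. In the formulation of Cella, Gentile and Pontil [1], each model is an arm whose expected loss after $\tau$ pulls is
$$\mu_i(\tau)=\frac{\alpha_i}{\tau^\rho}+\beta_i .\tag{1}$$
Simple models have small $\alpha_i$ and large $\beta_i$, and complex models have the reverse. The scaling law of Hoffmann et al. [2] has this form when $\tau$ measures compute and arms are model sizes, with $\rho\approx0.28$.

These curves cross, so the best arm depends on the budget $T$. Both policies in [1] are given $T$. In practice a budget may be cut or extended, and one would like a guarantee that holds whenever training stops.

In stationary bandits, the doubling trick gives such a guarantee at a constant factor in regret. Here this is impossible. A model trained for an early stopping time uses pulls that are lost once another model overtakes it. We measure this loss in regret and in additional budget.

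**Contributions.** We prove a lower bound for horizon-free policies that receive $4-\varepsilon$ times the comparator's budget (Theorem 1). We give a policy that learns the curves from noisy losses and matches this bound up to the constant in the exponent (Theorem 4). For each fixed $K$, we find the exact budget threshold at which the $T^{-\rho}$ term gives way to the stationary rate $T^{-1/2}$ (Theorems 2 and 3). Corollary 1 gives the resulting price of an unknown horizon.

**Notation.** We write $\mu^*(\tau)=\min_i\mu_i(\tau)$ for real $\tau>0$. The symbols $c_0,c_1,\dots$ denote positive absolute constants, and $\tilde O$ hides logarithms.

## 2 Related works

Best arm identification with improving arms has been studied for a given budget by Mussi et al. [3], under concavity, and by Takemori et al. [4], for polynomial models. For cumulative reward, Song et al. [5] separate a horizon-aware algorithm from a particular horizon-agnostic one, and Li [6] gives horizon-free multiplicative guarantees. We know of no earlier horizon-free bounds for the regret of [1].

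The number 4 is familiar from contract scheduling [7] and online bidding [8]. Doubling, and the trigonometric recursion in the proof of Theorem 1, are standard tools there.

Closest to our arguments is non-additive multislope ski rental. Damaschke [9] placed its deterministic ratio between 3.618 and 4, and Fujiwara et al. [10] solved the cases with few options. A recent preprint [11] shows that the ratio tends to 4 with the number of options, and studies the speed. The ladder game of Section 4 corresponds to the limit of that problem in which rental rates are far apart. We therefore claim no novelty for the numbers $C_K$ below or for their growth in $K$.

What is new is that these numbers are the exact thresholds of a learning problem with unknown curves, and the trade-off between budget and regret below the threshold. The latter holds for arbitrarily many arms and produces the dependence on $\log N$. Our proofs do not rely on any of the cited results.

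## 3 Learning setting

There are $K\ge2$ arms satisfying (1), with unknown $\alpha_i\in[0,U]$ and $\beta_i\in[0,1]$. The $\tau$-th pull of arm $i$ returns $\mu_i(\tau)$ plus independent, centered, $\sigma$-sub-Gaussian noise. The parameters $\rho\in(0,1]$ and $U,\sigma>0$ are known.

A *horizon-free policy with speed-up* $C\ge1$ generates one infinite sequence of pulls. For every integer $T$, it uses the first $\lfloor CT\rfloor$ rounds to name an arm $i_T$ that it has pulled. If that arm has received $\tau_T$ pulls by then, the regret is
$$R_T=\mu_{i_T}(\tau_T)-\mu^*(T).\tag{2}$$
For $C=1$ this is the regret of [1], and it is nonnegative. We seek bounds that hold at all horizons simultaneously, with high probability.

## 4 Main trade-offs and lower bounds

The lower bounds in this section hold for every sequence of pulls and answers. They therefore apply with probability one to randomized policies, including policies that know the curves.

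**Example 1.** Let $C=1$ and $U^{1/\rho}\le T<T'\le3T/2$. Put $x=T^{-\rho}$, $x'=T'^{-\rho}$ and $\Delta=U(x-x')/4$, and consider
$$\mu_1(\tau)=\tfrac U2\tau^{-\rho}+\tfrac U4(x+x'),\qquad \mu_2(\tau)=U\tau^{-\rho}.$$
Arm 1 is better by $\Delta$ at $T$, and arm 2 is better by $\Delta$ at $T'$. If $R_T<\Delta$, then $i_T=1$, and convexity gives $T-\tau_T<(T'-T)/2\le T/4$. If $R_{T'}<\Delta$, then $i_{T'}=2$ and $\tau_{T'}>T$. Together these need more than $7T/4>T'$ pulls. Hence
$$\max\{R_T,R_{T'}\}\ge\Delta=\Theta\!\left(\rho U\,\frac{T'-T}{T^{1+\rho}}\right).$$

Thus a constant relative uncertainty about the horizon forces regret of order $T^{-\rho}$. With more arms, this survives every speed-up below 4.

**Theorem 1.** *Let $C=4-\varepsilon$ with $0<\varepsilon\le3$. Let $K\ge600\,\varepsilon^{-3/2}$ and $N\ge\max\{U^{1/\rho},40/\varepsilon\}$. There are an instance and a set of $O(\varepsilon^{-3/2})$ horizons in $[N,Ne^{19/\sqrt\varepsilon}]$ such that every run has, at one of these horizons,*
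$$R_T>\rho U\exp\big(-1000\,\varepsilon^{-3/2}\big)\,T^{-\rho}.$$

We have not optimized the constants. Since few horizons are involved, a bound of the same form holds for $\mathbb E\max\{R_T,0\}$ at one of them.

For fixed $K$, the threshold is the value of a finite game. A *ladder* is a list of breakpoints $0<t_1<\dots<t_{k-1}$. It divides $(0,\infty]$ into $k$ *cells*, each open on the left and closed on the right. Think of a cell as the set of horizons at which one arm is best. Let $z^-$ be the largest breakpoint strictly below $z$, or $0$ if there is none.

A *$C$-plan* is a sequence of positive *bids* $z_1,\dots,z_n$, of which only $z_n$ is infinite, such that $z_1^-=0$ and
$$S_i+z_{i+1}^-\le Cz_i\quad(1\le i<n),\qquad S_i=z_1+\dots+z_i .\tag{3}$$
A bid $z_i$ means training the arm of its cell for $z_i$ rounds. By round $Cz_i$, the next arm must have been trained up to the start of its own cell. Define
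$$C_K=\inf\{C:\text{every ladder with at most $K$ cells has a $C$-plan}\}.$$

**Fact 1.** *A sequence satisfying (3) can be pruned so that its bids increase and lie in distinct cells, preserving (3) and $z_1^-$. Moreover, $2=C_2\le C_3\le\dots\le4$, and $C_3\approx2.466$ solves $(C-1)^2(C-2)=1$.*

**Theorem 2.** *If $1\le C<C_K$, there are $a,A>0$, depending only on $K,C,\rho$, with the following property. For every $N\ge\max\{U^{1/\rho},A\}$, there is an instance on which every run has $R_T>aUT^{-\rho}$ for some $T\in[N,AN]$.*

## 5 Estimation of parameters

We use a variant of the two-average estimator of [1]. For each arm, average the losses over pulls $m+1,\dots,2m$ and over pulls $3m+1,\dots,4m$. Choose $(\hat\alpha_i,\hat\beta_i)\in[0,U]\times[0,1]$ to minimize the larger of the two discrepancies between observed and predicted averages. Let $\hat\mu_i$ be the resulting curve.

**Lemma 1.** *With probability at least $1-\delta$, for all $m\ge1$, all arms $i$ and all $\tau\ge2m$,*
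$$|\hat\mu_i(\tau)-\mu_i(\tau)|\le \mathrm{CB}(m):=\frac{12\sigma}{\rho}\sqrt{\frac{2\ln(8Km^2/\delta)}{m}} .$$

Let $\hat\imath(z)$ minimize $\hat\mu_i(z)$, with ties broken by smallest $\hat\alpha_i$ and then by index. Write $\hat\alpha(z)=\hat\alpha_{\hat\imath(z)}$ and $\hat\mu^*=\min_i\hat\mu_i$. The curves are lines in the variable $\tau^{-\rho}$. Hence $\hat\alpha(\cdot)$ is a nondecreasing, left-continuous step function with at most $K-1$ jumps.

Lemma 1 also gives our known-horizon benchmark. Pulling each arm $4m$ times and committing to $\hat\imath(T)$ has regret at most
$$2\,\mathrm{CB}(m)+U\big((T-4Km)^{-\rho}-T^{-\rho}\big).$$
For fixed $K$ and $\rho<1/2$, the choice $m=\lceil T^{2(1+\rho)/3}\rceil$ gives $\tilde O(T^{-(1+\rho)/3})$. This is the usual cube-root trade-off for costly samples (see, e.g., [12]), and it is polynomially smaller than $T^{-\rho}$.

## 6 Regret minimization

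Our policies serve the horizons in increasing order by issuing *requests*. Requesting $\nu$ pulls of an arm means pulling it until its total count is at least $\nu$. The number of rounds used is then at most $K$ plus the sum, over arms, of the largest request. Additional pulls can only lower (2). Horizons below the stated starting points are answered arbitrarily.

We first show that the threshold in Theorem 2 is exact. The policy follows a plan for the estimated curves. It replaces the estimate only at horizons that are far from every crossing, in both the old and the new estimate.

**Theorem 3.** *If $C>C_K$, there are a constant $A=A(K,C)$ and a horizon-free policy with speed-up $C$ such that, with probability at least $1-\delta$,*
$$R_T\le\frac{A\sigma}{\rho}\sqrt{\frac{\ln(T/\delta)}{T}}\qquad\text{for all }T\ge A .$$

The constant $A$ is exponential in $K$, and the theorem says nothing below the threshold. The next policy addresses both limitations.

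### 6.1 A policy for any number of arms

Group the arms into classes whose coefficients $\hat\alpha_i$ agree within a factor 5. Suppose that the best arms at horizons $s<z$ belong to one class. Then the best arm for $z$ reaches loss $\hat\mu^*(s)$ after at most $\frac45z+\frac15s$ pulls. Each saving may be tiny, but a good sequence of bids accumulates them.

To state this, fix $\zeta>0$ and a finite *grid* $G\subset[1,\infty)$ containing 1. Here $z^-$ denotes the largest grid point strictly below $z$. A *chain* is a sequence $1=z_0<z_1<\dots<z_n$, with $n\ge1$, such that
$$S_{i-1}+\tfrac45z_i+\tfrac15\max\{z_{i-1},z_i^-\}\le(4-\zeta)z_{i-1}\qquad(1\le i\le n),\tag{4}$$
where now $S_0=2$ and $S_i=S_{i-1}+z_i$. The chain *returns* if $S_n\le2z_n$. A returning chain has $z_n\ge2$ and restores the initial ratio of cost to horizon, so rescaled returning chains can be concatenated.

**Lemma 2.** *There are absolute constants $\zeta_0,c_0>0$ such that, if $\zeta\le\zeta_0$ and $|G|\le c_0\zeta^{-3/2}$, some chain returns with $z_n\le5t^*$. Here $t^*$ is the least $t\ge1$ with $G\cap(t,5t)=\emptyset$.*

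> **Algorithm 1.** Set $\zeta=2\varepsilon$, $J=\lfloor c_0\zeta^{-3/2}\rfloor$ and $v=32K/\varepsilon$. Repeat:
>
> 1. Set $m=\lfloor\varepsilon v/(16K)\rfloor$. Request $4m$ pulls of every arm and fit $\hat\mu$.
> 2. Set $\underline\alpha=5^{1-J}U\,\mathbb 1\{K>J\}+2000\,v^\rho\,\mathrm{CB}(m)/(\rho\varepsilon)$. The *class* of $z$ is the least integer $j\ge0$ with $\hat\alpha(z)\le5^j\underline\alpha$.
> 3. Let $G$ consist of $v$ and the points above $v$ where the class jumps. Take a returning chain $v=z_0<\dots<z_n$ from Lemma 2, rescaled by $v$.
> 4. For $i=1,\dots,n$ and each integer $T\in(z_{i-1},z_i]$, set $\nu=\frac45z_i+\frac15\max\{T,z_i^-\}$. Request $(1+\varepsilon/20)\nu$ pulls of $\hat\imath(z_i)$, and answer $i_T=\hat\imath(z_i)$.
> 5. Set $v=z_n$.

**Theorem 4.** *For every $K$ and $0<\varepsilon\le3$, there is a horizon-free policy with speed-up $4-\varepsilon$ such that, with probability at least $1-\delta$, for all $T\ge c_2K/\varepsilon$,*
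$$R_T\le c_2\,\rho U\exp\big(-c_1\varepsilon^{-3/2}\big)T^{-\rho}+\frac{c_2\sigma}{\rho}\sqrt{\frac{K\ln(KT/\delta)}{\varepsilon^3T}} .$$
*The first term can be omitted when $K\le c_1\varepsilon^{-3/2}$.*

The first term matches Theorem 1 up to absolute constants, including the one in the exponent.

The dependence of the second term on $\sigma,K,T$ is optimal up to the logarithm, by the standard stationary argument [13]. Take Gaussian noise, all $\alpha_i=0$ and all $\beta_i=1/2$, and lower one random $\beta_i$ by $\Delta=\frac\sigma8\sqrt{K/T}\le\frac12$. By Pinsker's inequality, $4T$ pulls identify that arm with probability at most $1/K+1/8$.

For $\rho\ge1/2$, the first term matters only when $U/\sigma$ is large. For $\rho<1/2$ it dominates as $T$ grows, and we obtain the following.

**Corollary 1.** *Fix $U,\sigma$ and $\rho<\gamma<1/2$. Let $C^*(K,N)$ be the infimum of the speed-ups for which some policy guarantees, on every instance and with probability at least $1/2$, that $R_T\le T^{-\gamma}$ for all $T\in[N,N^2]$. For large $N$, uniformly over $2\le K\le N^{1/2-\gamma}$,*
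$$C^*(K,N)=4-\Theta\big(\min\{K,\ln N\}^{-2/3}\big).$$

The choice $\gamma=(1+\rho)/3$ is the known-horizon rate of Section 5.

## 7 Conclusions and open questions

For slowly improving models, the horizon is an essential input in the setting of [1]. Without it, regret deteriorates polynomially, and with many arms the remedy is almost four times the budget.

Three questions remain. We do not determine the constant in $\exp(-\Theta(\varepsilon^{-3/2}))$. We do not treat the boundary case $C=C_K$. Finally, for $C>1$ regret can be negative, so a randomized policy judged only by its signed expected regret might need a smaller speed-up.

## A Proofs for Section 4

### A.1 Proof of Fact 1

If $z_{i+1}\le z_i$, delete $z_{i+1}$. If $z_i<z_{i+1}$ lie in one cell, delete $z_i$. Both operations preserve (3) and $z_1^-$.

Doubling from $z_1=t_1$, with the first bid in the last cell replaced by $\infty$, gives a 4-plan. With two cells, a pruned plan needs $z_1+t_1\le Cz_1$ and $z_1\le t_1$, so $C_2=2$.

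With breakpoints $1<r$ and $C>2$, a pruned plan with one finite bid exists exactly when $r\le C-1$. One with two finite bids exists exactly when $1/(C-1)\le(C-2)r$. Some $r$ violates both conditions exactly when $(C-1)^2(C-2)<1$. ∎

### A.2 From small regret to a plan

Let $1<\kappa\le2$, $C\kappa^4\le4$ and $N\ge\max\{U^{1/\rho},1/(\kappa-1)\}$. Take a ladder with $k$ cells, where $2\le k\le K$. Put $t_0=N$ and $t_k=\infty$, and suppose $t_{j-1}<t_j\le\lambda t_{j-1}$ for $1\le j<k$. Choose
$$M\ge\max\Big\{5,\ \lambda^\rho+\frac{\lambda^\rho-1}{\kappa^\rho-1}\Big\}.$$
Define the first $k$ arms by
$$\alpha_j=UM^{j-k},\qquad \beta_k=0,\qquad \beta_j=\beta_{j+1}+(\alpha_{j+1}-\alpha_j)t_j^{-\rho}.$$
Then $\beta_j\le UN^{-\rho}\le1$, and arm $j$ is best on cell $j$. Give any further arms $\alpha=U$ and $\beta=1$.

Let $s_l=N\kappa^l$ and $T_l=\lceil\kappa s_l\rceil\le\kappa^2s_l$ for $0\le l\le L$, where $L$ is the least index with $s_L\ge5t_{k-1}$.

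**Lemma 3.** *Suppose a run has $R_{T_l}\le\alpha_1(\kappa^\rho-1)T_l^{-\rho}$ for all $l\le L$. Then some sequence $z_1,\dots,z_n=\infty$ has $z_1^-\le4N$ and satisfies (3) with $C\kappa^4$ in place of $C$.*

*Proof.* Fix $l$, write $s=s_l$, and let the answer at $T_l$ be arm $j$ with $\tau$ pulls. All coefficients are at least $\alpha_1$, so
$$\mu^*(s)-\mu^*(T_l)\ge\alpha_1(\kappa^\rho-1)T_l^{-\rho}.$$
Hence $\mu_j(\tau)\le\mu^*(s)\le1$, which forces $j\le k$. We claim that
$$\tau\ge t_{j-1}/\kappa\ \text{ if }j\ge2,\qquad\text{and}\qquad \tau\ge z+5(s-z)\ \text{ for }z=\min\{s,t_j\}.\tag{5}$$

For the first claim, summing a geometric series gives
$$\begin{aligned}\alpha_j(\tau^{-\rho}-t_{j-1}^{-\rho})&\le\mu^*(N)-\mu^*(t_{j-1})=\sum_{p=1}^{j-1}\alpha_p(t_{p-1}^{-\rho}-t_p^{-\rho})\\&\le\alpha_jt_{j-1}^{-\rho}\,\frac{\lambda^\rho-1}{M-\lambda^\rho}\le\alpha_jt_{j-1}^{-\rho}(\kappa^\rho-1).\end{aligned}$$

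If $s\le t_j$, the second claim follows from $\mu_j(\tau)\le\mu_j(s)$. Otherwise, let $f(u)=t_j^{-\rho}-u^{-\rho}$, which is increasing and concave with $f(t_j)=0$. From $\mu_j(\tau)\le\mu_{j+1}(s)$ we get $f(\tau)\ge5f(s)\ge f(t_j+5(s-t_j))$. This proves (5).

Let $j_1$ be the answer at $T_0$. Given $j_i$, let $l_i$ be the last index at which it is the answer. If $l_i<L$, let $j_{i+1}$ be the answer at $T_{l_i+1}$. This produces distinct arms $j_1,\dots,j_n$ with $l_n=L$. We have $j_n=k$, since otherwise (5) requires $\tau\ge5s_L-4t_{k-1}>4s_L\ge CT_L$.

Set $z_i=\min\{s_{l_i},t_{j_i}\}$ for $i<n$, and $z_n=\infty$. By (5), arm $j_i$ has at least $z_i^-/\kappa$ pulls whenever it is the answer at some $T_l$. In particular, $z_1^-\le\kappa CT_0\le4N$.

For $i<n$, count the pulls of $j_1,\dots,j_{i+1}$ by round $CT_{l_i+1}$. This gives
$$S_i+5(s_{l_i}-z_i)+z_{i+1}^-/\kappa\le C\kappa^3s_{l_i}.$$
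Since $C\kappa^3\le5$, it follows that $S_i+z_{i+1}^-\le C\kappa^4z_i$. ∎

### A.3 Proof of Theorem 1

Take $\kappa=\lambda=e^{\varepsilon/40}$, $M=5$, $k=\lceil600\varepsilon^{-3/2}\rceil$ and $t_j=N\kappa^j$. Then
$$C\kappa^5\le C':=4-\varepsilon/2=4\cos^2\omega,\qquad\text{where }\omega=\arcsin\sqrt{\varepsilon/8}.$$
Suppose the hypothesis of Lemma 3 holds, and prune the resulting sequence. Since $t_{k-1}>4N$, we have $n\ge2$ and $z_1\le8N$.

For $2\le i<n$ we have $z_i\le\kappa z_i^-$. Therefore $S_{i+1}\le C'z_i$ for $1\le i\le n-2$. The ratios $x_i=S_{i+1}/S_i>1$ thus satisfy $x_1\le C'$ and $x_i\le C'(1-1/x_{i-1})$. By induction on $i\le n-2$,
$$1<x_i\le2\cos\omega\,\frac{\sin((i+1)\omega)}{\sin(i\omega)}\qquad\text{and}\qquad(i+1)\omega<\pi .$$
So $n-1<\pi\sqrt{8/\varepsilon}$.

Consecutive finite bids grow by a factor at most 3, and $t_{k-1}=z_n^-\le3z_{n-1}$. Hence $\kappa^{k-1}\le8\cdot3^{n-1}$. This gives $k\le1+536\,\varepsilon^{-3/2}$, a contradiction.

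Thus some $T=T_l$ has
$$R_T>U5^{1-k}\,\frac{\rho\varepsilon}{40}\,T^{-\rho}\ge\rho Ue^{-1000\varepsilon^{-3/2}}T^{-\rho}.$$
Finally, $L=O(\varepsilon^{-3/2})$ and $T_L\le5N\kappa^{k+2}\le Ne^{19/\sqrt\varepsilon}$. ∎

### A.4 Proof of Theorem 2

Choose $\kappa>1$ with $C\kappa^4<C_K$, and a ladder with at most $K$ cells that has no $C\kappa^4$-plan. Rescale it so that $t_1=5N$. Then $\lambda$, $M$ and $L$ can be fixed independently of $N$.

A sequence from Lemma 3 would have $z_1^-=0$, and so would be a plan. The hypothesis of that lemma therefore fails on every run. Take $a=M^{1-K}(\kappa^\rho-1)$ and $A=\max\{\kappa^{L+2},1/(\kappa-1)\}$. ∎

## B Proof for Section 5

*Proof of Lemma 1.* By a union bound, with probability at least $1-\delta$, for every $m$ all $2K$ averages are within $\xi=\sigma\sqrt{2\ln(8Km^2/\delta)/m}$ of their means.

Let $x_1,x_2$ be the averages of $\tau^{-\rho}$ over the two blocks. Then $x_1\ge(2m)^{-\rho}$ and $x_2/x_1\le(2/3)^\rho\le1-\rho/3$. The error $\hat\mu_i-\mu_i$ is affine in $x=\tau^{-\rho}$, and its absolute value is at most $2\xi$ at $x_1$ and at $x_2$. On $[0,x_1]$ it is therefore at most $2\xi(x_1+x_2)/(x_1-x_2)\le12\xi/\rho$. ∎

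## C Proofs for Section 6

The budget bounds below hold on every run. The regret bounds hold on the event of Lemma 1.

### C.1 Proof of Theorem 3

Fix $C'\in(C_K,C)$ and a large constant $D>C'$.

*One estimate.* The jumps of $\hat\alpha(\cdot)$ form a ladder with at most $K$ cells. Take a pruned $C'$-plan for it. Put $z_0=S_0=0$, and let $\hat\imath(\infty)$ be the arm of the last cell.

Serve $T\in(z_{i-1},z_i]$ by requesting $\nu=\max\{T,z_i^-\}$ pulls of $\hat\imath(z_i)$ and naming that arm. Its estimated loss at $\nu$ is $\hat\mu^*(\nu)\le\hat\mu^*(T)$. Since $z_i^-\ge z_{i-1}$, (3) shows that the cost of the plan up to $T$ is at most
$$W(T):=S_{i-1}+\nu\le C'T .$$

Suppose that $(T/D,DT)$ contains no breakpoint. Then $z_i^-\le C'T$ forces $z_{i-1}\le z_i^-\le T/D$. Hence
$$W(T)\le(1+C'/D)\,T.\tag{6}$$

*Changing estimates.* Let $B=D^{3(2K-1)}$. When the horizon first exceeds $B^r$, request $4m_r$ pulls of every arm and fit $\hat\mu^{(r)}$, where $m_r=\lfloor B^r/(4KD)\rfloor$. Start at the first $r$ with $m_r\ge1$.

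The estimates $\hat\mu^{(r-1)}$ and $\hat\mu^{(r)}$ have at most $2K-2$ breakpoints together. Hence some window $(v_r/D,D^2v_r)\subset[B^r,B^{r+1}]$ contains none of them. Serve the horizons in $(v_r,v_{r+1}]$ with the plan for $\hat\mu^{(r)}$.

*Budget.* Let $T\in(v_r,v_{r+1}]$. Exploration costs at most $T/D$. By (6) and $v_{j+1}\ge D^3v_j$, all earlier plans cost at most $(1+O(1/D))v_r$ in total.

If $T\le Dv_r$, then (6) applies to the current plan, and the total is at most $(2+O(1/D))T+K$. If $T>Dv_r$, the total is at most $(C'+O(1/D))T+K$. Since $2<C'<C$, both are at most $CT$ for large $D$ and $T$.

*Regret.* We have $R_T\le2\,\mathrm{CB}(m_r)$, where $T/(8KDB^2)\le m_r\le T/2$. ∎

### C.2 Proof of Lemma 2

All implicit constants are absolute, and $\zeta$ is sufficiently small. Put $\bar C=4-\zeta$ and $B=2^{1/\sqrt\zeta}$. The *reach* of a chain is $\bar Cz_n-S_n$, the budget available for starting the next bid.

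*Step 1: chains that use no savings.* For $0\le\theta\le2\sqrt\zeta$, set $w_{-1}=1$ and $w_i=1-\theta i-\zeta i(i+1)/8$ for $i\ge0$. Put $S_i=2^{i+1}w_i$ and $z_i=S_i-S_{i-1}$. Then $z_0=1$, $S_0=2$, and
$$z_i=2^iu_i,\qquad u_i=1-\theta(i+1)-\zeta i(i+3)/8\qquad(i\ge1).$$
For $i\ge0$,
$$S_{i+1}-4z_i=2^{i+2}(w_{i+1}-2w_i+w_{i-1})\le-\zeta2^i\le-\zeta z_i .$$
If $n\le\zeta^{-1/2}+3$ and $u_n\ge1/4$, then for $1\le i\le n$,
$$2-O(\sqrt\zeta)\le z_i/z_{i-1}\le2,\qquad S_{i-1}=(1+O(\sqrt\zeta))z_i,\qquad S_{i-1}+z_i\le\bar Cz_{i-1}.\tag{7}$$
So this sequence is a chain for every grid.

*Step 2: an early gap.* Suppose $5t^*\le B$. The chain with $\theta=0$ has a bid $z_i\in(2t^*,4t^*]$. Stop there, and replace that bid by $z'=1.05z_i<5t^*$.

We have $\max\{z_{i-1},z'^-\}\le0.6z_i$. The left side of (4) is therefore at most $S_{i-1}+0.96z_i$, and (4) holds by (7). Also $S_{i-1}\le z'$, so the chain returns.

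It remains to find a returning chain with $z_n\le B$ when $5t^*>B$. Suppose there is none. From now on, consider only chains with $z_n\le B$. Along them, $S_i\ge2z_i$ for all $i$.

*Step 3: the earliest bid with a given reach.* Let $P(y)$ be the infimum of $z_n$ over chains with reach at least $y$. The function $P$ is nondecreasing, and $P(y)\ge y/2$.

Put $a=0.4\,\zeta^{-1/2}$ and $b=0.6\,\zeta^{-1/2}$. Any $y$ with $\ln y\in[a,b+1]$ can be written as $2^nu$, where $u\in[\frac14,\frac12]$ and $\frac12\zeta^{-1/2}\le n\le\zeta^{-1/2}$. In Step 1, choose $\theta$ so that $u_n=u$; this value lies in $[0,2\sqrt\zeta]$. By (7), the chain ending at $z_{n-1}$ has reach at least $y$. Consequently
$$P(e^x)=\tfrac12e^{x+h(x)},\qquad 0\le h(x)\le\eta=O(\sqrt\zeta)\qquad(a\le x\le b+1).\tag{8}$$

*Step 4: savings extend the reach.* Fix $z=e^x$ with $x\in[a,b]$, and set
$$g=\tfrac15\min\{z-z^-,z/3\},\qquad \varphi(x)=g/z\in(0,\tfrac1{15}].$$
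Take a chain with reach at least $z$ and last bid $z_n\le P(z)+g/100\le0.6z$. Since $2z_{n-1}\le S_{n-1}\le3z_n-z$, we have $z_n-z_{n-1}\ge z/5$.

We may therefore lower the last bid to $\tilde z=z_n-g/3$. This preserves (4) and leaves reach at least $z-g$, so the total cost is at most $\bar C\tilde z-(z-g)$.

Since $\frac45z+\frac15\max\{\tilde z,z^-\}\le z-g$, we can append the bid $z$. The new reach is at least
$$\bar C(z-\tilde z)-g\ \ge\ \bar C\,(z-P(z))+g/4 .$$
By (8) and $2-e^h=e^{-h}-O(\zeta)$, this is at least $2e^{x-d(x)}$, where
$$d(x)=h(x)-\varphi(x)/10+c_3\zeta .$$
Thus $P(2e^{x-d(x)})\le e^x$. Since $P(y)\ge y/2$, we also get $d(x)\ge0$.

*Step 5: comparing areas.* If $d(x)\le u\le\eta$, monotonicity gives $P(2e^{x-u})\le e^x$. By (8), this says $h(x+\ln2-u)\le u$. The area-preserving map $(x,u)\mapsto(x+\ln2-u,u)$ therefore sends
$$\{a\le x\le b,\ d(x)\le u\le\eta\}\quad\text{into}\quad\{a\le x\le b+1,\ h(x)\le u\le\eta\}.$$
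It follows that $\int_a^b(\eta-d)\le\int_a^b(\eta-h)+\eta$, and hence
$$\int_a^b\varphi\le10\big(\eta+c_3\zeta(b-a)\big)=O(\sqrt\zeta).\tag{9}$$

Put $\ell=(b-a)/(2|G|)$. On at least half of $[a,b]$ we have $\ln(z/z^-)\ge\ell$, and there $\varphi\ge\min\{\ell,1\}/15$. So (9) forces $\ell=O(\zeta)$, that is, $|G|=\Omega(\zeta^{-3/2})$. This is a contradiction when $c_0$ is small enough. ∎

### C.3 Proof of Theorem 4

Choose an absolute $\varepsilon_0\le\zeta_0/2$ so small that $J\ge1$ for $\varepsilon\le\varepsilon_0$. For such $\varepsilon$, use Algorithm 1.

The grid has at most $K$ points. If $K>J$, all classes are at most $J-1$. In either case $|G|\le J$, so Lemma 2 applies.

*Budget.* Every chain returns, so the bids of all earlier stages sum to at most $2v$. This is the rescaled value of $S_0$. Each bid $z_i$ generates only values $\nu\le z_i$. For $T\in(z_{i-1},z_i]$, (4) gives
$$S_{i-1}+\nu\le(4-2\varepsilon)z_{i-1}+(T-z_{i-1})/5\le(4-2\varepsilon)T .$$
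The number of rounds needed to serve $T$ is therefore at most
$$(1+\varepsilon/20)(4-2\varepsilon)T+\varepsilon T/4+K\le(4-\varepsilon)T .$$

*Estimated loss.* Write $z=z_i$, $j=\hat\imath(z)$ and $s=\max\{T,z^-\}$. Convexity of $\tau^{-\rho}$ gives
$$\hat\mu_j(\nu)\le\hat\mu^*(z)+\tfrac15\hat\alpha(z)(s^{-\rho}-z^{-\rho}).\tag{10}$$
If $z$ has positive class, then $\hat\alpha(\cdot)\ge\hat\alpha(z)/5$ on $(s,z]$. The right side of (10) is then at most $\hat\mu^*(s)\le\hat\mu^*(T)$.

If $z$ has class zero, note that (4) implies $z\le5z_{i-1}\le5s$. The right side of (10) is then at most $\hat\mu^*(T)+\rho\underline\alpha T^{-\rho}$.

*Early bids.* Suppose $z\le5v$. Lemma 1 applies because $\nu\ge T>v\ge2m$, and gives
$$R_T\le2\,\mathrm{CB}(m)+\rho\underline\alpha T^{-\rho}\le\Big(2+\frac{2000}\varepsilon\Big)\mathrm{CB}(m)+\rho\,5^{1-J}U\,\mathbb 1\{K>J\}\,T^{-\rho}.$$
Since $\varepsilon T/(160K)\le m\le T$, this is the claimed bound.

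*Late bids.* Suppose $5^l<z/v\le5^{l+1}$ with $l\ge1$. The estimate may now be old, but the coefficient of the chosen arm is large.

Indeed, $z/v\le5t^*$ by Lemma 2. So each interval $(5^pv,5^{p+1}v)$ with $0\le p<l$ contains a grid point. The class of $z$ is thus at least $l$, and
$$\hat\alpha(z)>5^{l-1}\underline\alpha\ge\frac{\underline\alpha\,z}{25v}.$$
Training for $(1+\varepsilon/20)\nu$ pulls instead of $\nu$ lowers the estimated loss by at least
$$\hat\alpha(z)\,z^{-\rho}\,\frac{\rho\varepsilon}{40}\ \ge\ \frac{\rho\varepsilon\,\underline\alpha\,v^{-\rho}}{1000}\ \ge\ 2\,\mathrm{CB}(m).$$
This absorbs the estimation error, so $R_T\le0$.

*Larger $\varepsilon$.* For $\varepsilon>\varepsilon_0$, run the policy for $\varepsilon_0$, and answer $T$ with its answer for $\lfloor T/4\rfloor\ge T/5$. The comparator changes by at most $U(5^\rho-1)T^{-\rho}\le4\rho UT^{-\rho}$. Increasing $c_2$ covers this case. Taking $c_1<2\varepsilon_0^{3/2}$ ensures that the condition $K\le c_1\varepsilon^{-3/2}$ never holds here. ∎

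### C.4 Proof of Corollary 1

Let $Q=\min\{K,\ln N\}$. A guarantee that is attainable at one speed-up is attainable at every larger one.

For the upper bound on $C^*$, apply Theorem 4 with $\delta=1/2$ and $\varepsilon=aQ^{-2/3}$, where $a$ is so small that $c_1\varepsilon^{-3/2}\ge2Q$. If $Q=K$, the first term is absent. Otherwise it is $O(N^{-2})=o(T^{-\gamma})$. The second term is $O(\sqrt{K\ln^3N/T})=o(T^{-\gamma})$. Also $N\ge c_2K/\varepsilon$ for large $N$.

For the lower bound, take $\varepsilon=AQ^{-2/3}$, where $A$ is so large that $600\varepsilon^{-3/2}\le K$ and $1000\varepsilon^{-3/2}\le\frac{\gamma-\rho}2\ln N$. If $\varepsilon>3$, then $C^*\ge1>4-\varepsilon$. Otherwise, for large $N$, Theorem 1 gives an instance on which every run has some $T\in[N,N^2]$ with
$$R_T>\rho UN^{-(\gamma-\rho)/2}\,T^{-\rho}>T^{-\gamma}.$$
Hence $C^*\ge4-\varepsilon$. ∎
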